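\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem Formulation}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fo}{f_{\mathrm{odd}}}
\newcommand{\fe}{f_{\mathrm{even}}}
\DeclareMathOperator{\grad}{grad}

\title{Heterogeneous Federated Learning with Local Adaptation
in Optimal Time via Two-Way Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design houses that train a lithography hotspot detector together can share a global sub-model and keep local sub-models private. The convergence bound of Lin et al.\ for this scheme contains an error that no step size removes, and the sharper general bounds proved since then require synchronous rounds. In this paper, we determine the optimal wall-clock time of the problem for smooth non-convex losses and arbitrarily heterogeneous data. Suppose that $N$ equally weighted clients have link latencies $\tau_1\ge\dots\ge\tau_N$, and that their computation times have maximum $h_{\max}$ and mean $\bar h$. With smoothness $L$, initial gap $\Delta$ and gradient variance $\sigma^2$, the time needed to reach an $\eps$-stationary point is
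\[
\Theta\Big(\tau_1+\frac{L\Delta}{\eps^2}\Big[\max_k\tau_k\sqrt{k/N}+h_{\max}+\bar h\,\frac{\sigma^2}{\eps^2}\Big]\Big).
\]
The constants are universal, and the result holds for every profile of times. The upper bound needs no bound on the gradients and reduces the latency cost of synchronous methods by a factor of up to $\sqrt N$. The lower bound covers all randomized protocols. It shows that local adaptation itself can make a slow link $\sqrt N$ times more expensive.
\end{abstract}

\section{Introduction}
A lithography hotspot detector is only as good as the layouts on which it was trained. These layouts belong to design houses that will not disclose them and whose design styles differ. Federated learning~\cite{fedavg} keeps the data at its owner, but one common model may fit none of the owners well. Lin et al.~\cite{lin} therefore split the detector into a global sub-model and one local sub-model per client, and trained it by heterogeneous federated learning with local adaptation (HFL-LA). For $N$ clients, $T$ rounds, $E$ inner steps and step size $\eta$, their Theorem~1 bounds an average squared gradient norm by
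\begin{equation}\label{eq:lin}
\frac{2\Delta}{\eta T}+\cO(\eta LG^2)+2\sqrt N(E-1)G(\sigma^2+G^2),
\end{equation}
where $G^2$ bounds the second moment of the stochastic gradients. The last term depends on neither $\eta$ nor $T$. They also stress that clients respond at different speeds, and propose to aggregate only the first $K$ responses. However, \textit{the speeds do not appear in the guarantee}.

Later work removed the error floor. Pillutla et al.~\cite{pillutla} proved $\cO(T^{-1/2})$ rates for alternating and simultaneous updates of the two sub-models. Chen et al.~\cite{chen} sharpened these rates and dispensed with bounded heterogeneity. Theirs is the best general guarantee for this problem that we know of. Both papers use synchronous rounds, so \textit{the latency of the slowest link is paid on the order of $L\Delta/\eps^2$ times}. Asynchronous personalized methods have been analyzed when one shared parameter is optimal for all clients at once~\cite{mishchenko}, and for meta-learning and Moreau-envelope objectives~\cite{persafl}.

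More is known when there are no local sub-models. Reference~\cite{koloskova} gives iteration bounds in terms of an average delay under bounded heterogeneity. References~\cite{malenia,ringleader} give optimal wall-clock times for unequal computation speeds, and Tyurin and Richt\'arik~\cite{amelie} add unequal latencies. Their optimal time again multiplies the largest latency by $L\Delta/\eps^2$. It is optimal when only the average loss is smooth, whereas~\cite{lin} assumes that every client's loss is smooth. These results leave open how much a slow client must cost under local adaptation.

To answer this question, we give \textbf{a method for federated learning with local adaptation whose running time is optimal for every profile of client speeds}. Our contributions are the following.
\begin{itemize}
\item We propose two-way prediction. Each client extrapolates the global sub-model from old messages, and the server extrapolates each client's gradient by the same rule.
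\item We prove a convergence bound of the form~\eqref{eq:lin} that has no error floor, does not involve $G$, and lets every client communicate at its own rate (Theorem~\ref{thm:conv}).
\item We show that the resulting time is optimal up to a universal constant among all randomized protocols (Theorem~\ref{thm:time}). The cost of latency per step is the weak $\ell_2$ norm of the latency profile.
\end{itemize}
With one slow link of latency $\tau$, the latency cost per step falls from $\tau$ to $\tau/\sqrt N$. No protocol does better, although $\tau/N$ is attainable without local sub-models.

\section{Background}
\subsection{Federated Learning with Local Adaptation}
Write $u$ for the global sub-model, $v^k$ for the local sub-model of client $k$, and $w=(u,v^1,\dots,v^N)$. The objective of~\cite{lin} is
\[
F(w)=\sum_{k=1}^Np_kF_k(u,v^k),\qquad p_k>0,\quad\sum_kp_k=1.
\]
We denote the partial gradients of $F_k$ in $u$ and $v^k$ by $\nabla_gF_k$ and $\nabla_lF_k$.

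\subsection{Stationarity}
As in~\cite{pillutla,chen} under full participation, we measure stationarity by
\begin{equation}\label{eq:S}
\cS(w)=\Big\|\sum_kp_k\nabla_gF_k(u,v^k)\Big\|^2+\sum_kp_k\|\nabla_lF_k(u,v^k)\|^2 .
\end{equation}
The theorem of~\cite{lin} is written for $\frac1N\sum_k\|\nabla F_k\|^2$. For equal weights, this is $\cS$ plus the variance of $\nabla_gF_k$ across clients, and that variance cannot be made small in general. Take $N=2$ and $F_{1,2}=\sqrt{1+(u\mp1)^2}$, so that $L=G=1$ and $\sigma=0$. Then $\frac12\sum_k\|\nabla F_k\|^2\ge\frac14$ at every $u$, while~\eqref{eq:lin} with $E=1$ can be arbitrarily small. The global gradients must therefore be averaged before the norm is taken, as in~\eqref{eq:S}.

\section{Proposed Framework}
\subsection{Overview}
We use the timing model of~\cite{amelie} on a star network. Table~\ref{tab:sym} lists the symbols.

\begin{table}[h]
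\centering
\caption{Notation.}\label{tab:sym}
\begin{tabular}{c|l}
\toprule
Symbol & Meaning\\ \midrule
$h_k>0$ & Time that client $k$ needs for one stochastic gradient\\
$\tau_k\ge0$ & One-way latency between client $k$ and the server\\
$h_{\max},\ \tau_{\max},\ p_{\min}$ & $\max_kh_k$, $\max_k\tau_k$, $\min_kp_k$\\
$\bar h,\ \bar\tau$ & $\sum_kp_kh_k$, $\sum_kp_k\tau_k$\\
$\theta$ & Length of one tick of the algorithm\\
$d_k,\ B_k$ & Communication period (in ticks) and batch size of client $k$\\ \bottomrule
\end{tabular}
\end{table}

\begin{definition}[\textbf{Protocol}]
Client $k$ evaluates stochastic gradients of $F_k$ one at a time, at points of its choice, and each evaluation takes time $h_k$. It may exchange any number of messages of any size with the server, and each takes time $\tau_k$ to arrive. All other computation is free. The parties know the initial point $w_0$ and all problem constants, and they share a random seed.
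\end{definition}

\begin{definition}[\textbf{Effective Latency}]
The effective latency is the weak $\ell_2$ norm
\[
\tau_*=\sup_{s>0}\ s\Big(\sum_{k:\,\tau_k\ge s}p_k\Big)^{1/2}.
\]
The effective period $d_*$ is defined from $d_1,\dots,d_N$ in the same way.
\end{definition}
Markov's inequality gives $\tau_*\le(\sum_kp_k\tau_k^2)^{1/2}\le\tau_{\max}$. For equal weights and $\tau_1\ge\dots\ge\tau_N$, we have $\tau_*=\max_k\tau_k\sqrt{k/N}$.

\begin{problem}[\textbf{Training by a Deadline}]\label{prob}
Given $\eps>0$, find a protocol and a deadline $\cT$, as small as possible, with the following property. At time $\cT$ the server outputs $\hat u$, each client $k$ outputs $\hat v^k$, and $\E\,\cS(\hat u,\hat v^1,\dots,\hat v^N)\le\eps^2$.
\end{problem}

Our method, HFL with two-way prediction (HFL-TP), consists of a predictor, an update rule and a communication schedule. We describe them in this order.

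\subsection{Two-Way Prediction}
Fix an integer $d\ge1$ and divide $\Z$ into blocks $I_m=\{md,\dots,md+d-1\}$. For a vector sequence $x=(x_t)_{t\in\Z}$, let $\bar x_m$ be its mean on $I_m$. With $\beta=(5d+1)/(2d)\le3$, define
\begin{equation}\label{eq:P}
\hat x_m=(1+\beta)\bar x_{m-3}-\beta\bar x_{m-4},\qquad
(P_dx)_{md+i}=\Big(1-\frac id\Big)\hat x_m+\frac id\,\hat x_{m+1}\quad(0\le i<d).
\end{equation}
For $x_t=t$ this gives $\hat x_m=md$, so $P_d$ reproduces affine sequences. On $I_m$ it uses only $\bar x_{m-4}$, $\bar x_{m-3}$ and $\bar x_{m-2}$, which leaves a whole block for transmission. We write $P^k=P_{d_k}$.

Reusing the last gradient of every client goes back to incremental aggregated gradient methods~\cite{iag}. Corrections of stale gradients~\cite{zheng}, gradient extrapolation~\cite{lan} and linear weight prediction~\cite{kosson} are also known. What we add is that, with~\eqref{eq:P} used in both directions, the errors made at different time scales do not accumulate.

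\subsection{Global Aggregation and Local Adaptation}
Time is divided into ticks of length $\theta$, and $w_t=w_0$ for $t\le0$. In tick $t$, client $k$ averages $B_k$ fresh stochastic gradients at the point $((P^ku)_t,v_t^k)$. Let $a_t^k$ and $b_t^k$ be the global and local parts of this average. For $t\ge0$ the updates are
\begin{equation}\label{eq:update}
u_{t+1}=u_t-\eta\sum_kp_k(P^ka^k)_t,\qquad v^k_{t+1}=v^k_t-\eta b^k_t .
\end{equation}
Algorithm~\ref{alg} gives the whole procedure. Between messages, a client of HFL-LA moves its copy of $u$ along its own gradient. A client of HFL-TP moves it along the predicted path of the server.

\begin{algorithm}[h]
\caption{HFL-TP}\label{alg}
The parties draw $\hat t$ uniformly from $\{0,\dots,T-1\}$ and output their parts of $w_{\hat t}$.

\textbf{Server}, in each tick $t=0,\dots,T-1$:
\begin{algorithmic}[1]
\State Compute $u_{t+1}$ by~\eqref{eq:update}.
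\State To every client $k$ with $d_k\mid t+1$, send the mean of $u_{t-d_k+1},\dots,u_t$.
\end{algorithmic}
\textbf{Client $k$}, in each tick $t=-4d_k,\dots,T-1$:
\begin{algorithmic}[1]
\State Compute $(a_t^k,b_t^k)$ at $((P^ku)_t,v^k_t)$. Blocks of $u$ with negative index have mean $u_0$.
\State If $t\ge0$, compute $v^k_{t+1}$ by~\eqref{eq:update}.
\State If $d_k\mid t+1$, send the mean of $a^k_{t-d_k+1},\dots,a^k_t$ to the server.
\end{algorithmic}
\end{algorithm}

\subsection{Communication Heterogeneity}
Given any $\theta\ge h_{\max}$, we set
\begin{equation}\label{eq:sched}
d_k=\max\{1,\lceil\tau_k/\theta\rceil\},\qquad B_k=\lfloor\theta/h_k\rfloor .
\end{equation}
Letting faster clients use larger batches follows~\cite{malenia}. Every batch fits into one tick, and a mean sent at the end of $I_{m-2}$ arrives by the start of $I_m$. The same is true if $h_k$ and $\tau_k$ are only upper bounds on fluctuating times. Each link carries at most one vector per direction at any moment, and local sub-models are never transmitted. The running time is
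\begin{equation}\label{eq:run}
(T+4\max_kd_k)\theta\le(T+4)\theta+4\tau_{\max}.
\end{equation}
Delivering $u_{\hat t}$ to the clients afterwards takes one more $\tau_{\max}$.

\section{Convergence Analysis}
We now state the guarantees for HFL-TP under the three assumptions of~\cite{lin}. The third is not used in our upper bounds. We include it because the lower bound holds even when it is imposed.

\begin{assumption}\label{a1}
Every $\nabla F_k$ is $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{a2}
A query to client $k$ returns an unbiased estimate of $\nabla F_k$, based on a fresh independent sample, with variance at most $\sigma^2$. We write $\sigma_g^2,\sigma_l^2\le\sigma^2$ for bounds on the variances of its global and local parts.
\end{assumption}
\begin{assumption}\label{a3}
The second moment of every such estimate is at most $G^2$.
\end{assumption}

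For a sequence $x$, put $(Dx)_t=x_{t+1}-x_t$ and $\|x\|_2^2=\sum_{t\in\Z}\|x_t\|^2$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. \textit{All proofs are given in the appendices.}

\begin{lemma}[Consensus under two-way prediction]\label{lem:pred}
Let $x,y^1,\dots,y^N$ be sequences with finitely many nonzero increments. For any periods $d_1,\dots,d_N$,
\begin{align}
\sum_kp_k\|x-P^kx\|_2^2&\le(40d_*)^2\,\|Dx\|_2^2,\label{eq:down}\\
\Big\|\sum_kp_k(y^k-P^ky^k)\Big\|_2^2&\le(40d_*)^2\sum_kp_k\|Dy^k\|_2^2.\label{eq:up}
\end{align}
\end{lemma}

The first inequality controls the clients' copies of the global sub-model, and the second controls the server's gradient estimate. Both involve only the effective period. They lead to the following replacement for~\eqref{eq:lin}.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For any periods and batch sizes, any $T\ge1$ and any $0<\eta\le1/(640Ld_*)$, Algorithm~\ref{alg} satisfies
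\[
\frac1T\sum_{t=0}^{T-1}\E\,\cS(w_t)\le\frac{2\Delta}{\eta T}+\eta LV+C(\eta Ld_*)^2V,
\qquad V=\sum_k\frac{p_k^2d_k\sigma_g^2+p_k\sigma_l^2}{B_k}.
\]
\end{theorem}

\begin{remark}
The steady-state error tends to zero with $\eta$, and it is zero for exact gradients. For $p_k=1/N$, $d_k=1$ and $B_k=E$, we get $V=(\sigma_g^2/N+\sigma_l^2)/E$. Tuning $\eta$ then gives $\cO(L\Delta/T+\sqrt{L\Delta V/T})$, the synchronous rate of~\cite[Theorem~3.11]{chen}. When $\sigma_g=\sigma_l$, the same rate holds if client $k$ communicates only once every $\lceil\sqrt{N/k}\rceil$ ticks, simultaneously for all $k$.
\end{remark}

\begin{theorem}\label{thm:time}
There are universal constants $c_0,C_0>0$ such that the following holds for all weights, all times $h_k,\tau_k$ and all $\eps^2\le c_0L\Delta$. Put
\[
\cT_\eps=\tau_{\max}+\frac{L\Delta}{\eps^2}\Big(\tau_*+h_{\max}+\bar h\,\frac{\sigma^2}{\eps^2}\Big).
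\]
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} with $\theta=\max\{\tau_*,h_{\max}\}$, the schedule~\eqref{eq:sched} and suitable $\eta,T$ solves Problem~\ref{prob} with $\cT\le C_0\cT_\eps$.
\item[(b)] Let $\max_kp_k\le1/2$ and $G^2\ge\sigma^2+C_0L\Delta/p_{\min}^2$. If a randomized protocol solves Problem~\ref{prob} with deadline $\cT$ on all instances, of all dimensions, that satisfy Assumptions~\ref{a1}--\ref{a3}, then $\cT\ge c_0\cT_\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition on the weights holds for equal weights and $N\ge2$. The threshold on $G$ does not depend on $\eps$. Some threshold is needed, since every point is a solution when $G\le\eps$. We do not determine the optimal time for $G$ below ours.
\end{remark}

\begin{remark}\label{rem:shared}
The term $\tau_*$ is caused by local adaptation. If there are no local sub-models and $\sigma=0$, the same algorithm with $\theta=\max\{\bar\tau,h_{\max}\}$ needs only time $\cO(\tau_{\max}+(\bar\tau+h_{\max})L\Delta/\eps^2)$.
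\end{remark}

\section{Comparison of Results}
Our comparison is between proved guarantees. We report no experiments, and we have not optimized the constants. Table~\ref{tab:cmp} converts the bound of~\cite{chen} into time by charging $2\tau_{\max}+Eh_{\max}$ per round and choosing the best $E$. Client sampling does not remove $\tau_{\max}$ from these guarantees. With $K$ sampled clients, the bounds of~\cite{pillutla,chen} weight the local gradients by $K/N$. Using them to bound $\cS$ still requires each client to be contacted $\Omega(L\Delta/\eps^2)$ times on average.

\begin{table}[h]
\centering
\caption{Time to reach $\E\,\cS\le\eps^2$, up to constants, for equal weights. Here $A=L\Delta/\eps^2$.}\label{tab:cmp}
\begin{tabular}{l|c|l}
\toprule
Method & Local sub-models & Time\\ \midrule
HFL-LA~\cite{lin}, $E>1$ & yes & no guarantee below the floor in~\eqref{eq:lin}\\
FedAvg-P~\cite{chen} & yes & $A(\tau_{\max}+h_{\max}+h_{\max}\sigma^2/\eps^2)$\\
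Amelie SGD~\cite{amelie} (only $F$ smooth) & no & $A(\tau_{\max}+h_{\max}+\bar h\sigma^2/(N\eps^2))$\\ \midrule
HFL-TP and matching lower bound & yes & $\tau_{\max}+A(\tau_*+h_{\max}+\bar h\sigma^2/\eps^2)$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{One Slow Link}
Let the weights be equal, let one link have latency $\tau$, and let the others be instantaneous. Take $\sigma=0$, $h_{\max}\le\tau/N$ and $A\ge\max\{N,1/c_0\}$. The synchronous guarantee is of order $A\tau$, and the optimal time is $\Theta(A\tau/\sqrt N)$. Without local sub-models, $\cO(A\tau/N)$ suffices by Remark~\ref{rem:shared}. Thus local adaptation costs a factor of order at least $\sqrt N$ here, even though computation is almost free.

\subsection{Many Time Scales}
For equal weights and $\tau_k=\tau/\sqrt k$, we again have $\tau_*=\tau/\sqrt N$. Slowing down the other $N-1$ links to this extent therefore changes the optimal time by at most a constant factor. The root-mean-square latency is larger than $\tau_*$ by a factor of order $\sqrt{\log N}$. An analysis that bounds each client's prediction error separately would lose this factor.

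\section{Conclusion}
We have given a convergence theorem for federated learning with local adaptation that has no error floor and accounts for unequal client speeds, together with a matching lower bound on wall-clock time. Latency enters the cost per step through its weak $\ell_2$ norm, and computation time through its maximum and its mean. The method needs upper bounds on these times. Adapting to unknown times and treating small $G$ remain open.

\appendices
\section{Proof of Lemma~\ref{lem:pred}}
The argument is a discrete square-function estimate in the style of Littlewood--Paley theory~\cite{stein}. We regard $P_d$ as a scalar matrix indexed by $\Z\times\Z$.

\emph{Step 1: the matrix $P_d$.} By~\eqref{eq:P}, $P_d(t,s)=0$ unless $0<t-s<5d$. Each row sums to $1$, has positive mass at most $4$, and has negative mass at most $3$. An entry $x_s$ enters two of the $\hat x_m$, with weights $(1+\beta)/d$ and $-\beta/d$. Each $\hat x_m$ enters the output with nonnegative weights of total $d$. So each column sums to $1$ and has absolute sum at most $7$. Schur's test gives
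\begin{equation}\label{eq:P7}
\|P_dx\|_2\le7\|x\|_2 .
\end{equation}
On $I_m$ we have $DP_dx=(\hat x_{m+1}-\hat x_m)/d$. Also, $\bar x_{m+1}-\bar x_m$ is the mean of $x_{t+d}-x_t$ over $I_m$. Hence
\begin{equation}\label{eq:DP}
\|DP_dx\|_2^2\le\frac{49}d\sum_m\|\bar x_{m+1}-\bar x_m\|^2\le\frac{49}{d^2}\sum_t\|x_{t+d}-x_t\|^2\le49\|Dx\|_2^2 .
\end{equation}

\emph{Step 2: two cancellations.} Since the rows of $P_d$ sum to $1$, we can write $x-P_dx=K_dDx$, where $K_d(t,s)=\sum_{s'\le s}P_d(t,s')$ for $s<t$ and $K_d(t,s)=0$ otherwise. Thus $|K_d(t,s)|\le4$, and $K_d(t,s)=0$ unless $0<t-s<5d$. Taking $x_t=t$ shows that every row of $K_d$ sums to zero.

Every column also sums to zero. Indeed, for any $y$ the mean of $y-P_dy$ on $I_m$ equals $\sum_{i=0}^4\alpha_i\bar y_{m-i}$, with coefficients that depend only on $d$. Since affine sequences are reproduced, $\sum_i\alpha_i=\sum_ii\alpha_i=0$. Column $s$ of $K_d$ is $y-P_dy$ for the step $y_t=\mathbf 1\{t>s\}$. Its sum is
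\[
d\sum_m\sum_i\alpha_i(\bar y_{m-i}-\bar y_m)=-d\sum_ii\alpha_i=0 .
\]

\emph{Step 3: two operator bounds.} Let $M_d$ be either $K_d$ or its adjoint $K_d^*$. For square-summable $g$ and $x$, we claim that
\begin{equation}\label{eq:two}
\|M_dg\|_2\le50d^2\|Dg\|_2,\qquad\|M_dDx\|_2\le8\|x\|_2 .
\end{equation}
By Step 2, $(M_dg)_t=\sum_sM_d(t,s)(g_s-g_t)$. So $\|M_dg\|_2\le4\sum_{i=1}^{5d-1}i\,\|Dg\|_2$, which gives the first bound. For $K_d$, the second follows from~\eqref{eq:P7}. For $K_d^*$, note that~\eqref{eq:DP} gives $\|DK_d\|\le8$ in operator norm. Hence $\|K_d^*D^*\|\le8$, and $D$ is $-D^*$ composed with a shift.

\emph{Step 4: summing over clients.} Let $\mu$ be the spectral measure of $g$, of total mass $\|g\|_2^2$, and let $r(\vartheta)=|e^{\mathrm i\vartheta}-1|$ be the modulus of the Fourier multiplier of $D$. Split $g=g'+g''$, where $g'$ contains the frequencies with $rd\le2/5$. Then $g''=Dx$ for a sequence with $\|x\|_2^2=\int_{rd>2/5}r^{-2}\,\mathrm d\mu$. By~\eqref{eq:two},
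\[
\|M_dg\|_2^2\le5000\int_{rd\le2/5}d^4r^2\,\mathrm d\mu+128\int_{rd>2/5}r^{-2}\,\mathrm d\mu
=5000\int r^2\min\Big\{d,\frac2{5r}\Big\}^4\mathrm d\mu .
\]
For every $a>0$, the definition of $d_*$ gives
\[
\sum_kp_k\min\{d_k,a\}^4=\int_0^a4s^3\sum_{k:\,d_k\ge s}p_k\,\mathrm ds\le2a^2d_*^2 .
\]
Taking $a=2/(5r)$, we obtain
\begin{equation}\label{eq:sq}
\sum_kp_k\|M_{d_k}g\|_2^2\le1600\,d_*^2\|g\|_2^2 .
\end{equation}
With $M_d=K_d$ and $g=Dx$, this is~\eqref{eq:down}. With $M_d=K_d^*$, Cauchy--Schwarz gives, for every $g$,
\[
\Big\langle\sum_kp_kK_{d_k}Dy^k,\,g\Big\rangle=\sum_kp_k\langle Dy^k,K_{d_k}^*g\rangle
\le40d_*\|g\|_2\Big(\sum_kp_k\|Dy^k\|_2^2\Big)^{1/2}.
\]
This proves~\eqref{eq:up}.\hfill$\square$

\section{Proofs of the Upper Bounds}
\subsection{Proof of Theorem~\ref{thm:conv}}
Equip the full parameter space with the norm $\|w\|_p^2=\|u\|^2+\sum_kp_k\|v^k\|^2$ and its inner product. The gradient of $F$ for this inner product is
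\[
\grad F=\Big(\sum_kp_k\nabla_gF_k,\ (\nabla_lF_k)_k\Big).
\]
So $\cS=\|\grad F\|_p^2$. By Jensen's inequality and Assumption~\ref{a1}, $\grad F$ is $L$-Lipschitz in this norm. Put $\Gamma_t=\grad F(w_t)$.

Let $(\alpha^k_t,\gamma^k_t)=\nabla F_k((P^ku)_t,v^k_t)$. Define the noises $\zeta^k_t=a^k_t-\alpha^k_t$ and $\xi^k_t=b^k_t-\gamma^k_t$, and set
\[
m_t=\Big(\sum_kp_k(P^k\alpha^k)_t,(\gamma^k_t)_k\Big),\quad
\nu_t=\Big(\sum_kp_k(P^k\zeta^k)_t,(\xi^k_t)_k\Big),\quad
\mu_t=\Big(\sum_kp_k\zeta^k_t,(\xi^k_t)_k\Big).
\]
Then $w_{t+1}=w_t-\eta(m_t+\nu_t)$ for $0\le t<T$. All these vectors have finite second moments, by induction on $t$.

\emph{Step 1: noise.} Noises with different index pairs $(k,t)$ are uncorrelated. The rows of $P^k$ have absolute sum at most $7$, so
\[
\E\|\mu_t\|_p^2\le V,\qquad\E\|\nu_t\|_p^2\le49V .
\]
Let $n_t=\sum_{i=0}^{t-1}(\nu_i-\mu_i)$. Its local parts vanish, and the coefficient of $\zeta^k_s$ in its global part is $p_k\sum_{i=0}^{t-1}(P^k-I)(i,s)$. Column $s$ of $P^k-I$ is supported in $[s,s+5d_k)$, sums to zero, and has absolute sum at most $8$. The coefficient is therefore at most $8p_k$ in absolute value, and it vanishes unless $s\in(-5d_k,0)\cup(t-5d_k,t)$. Hence
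\[
\E\|n_t\|_p^2\le640V .
\]

\emph{Step 2: prediction error.} Let $Q=\sum_{t=0}^{T-1}\|w_{t+1}-w_t\|_p^2$. For the analysis, extend the trajectory by $w_t=w_T$ for $t>T$. For $t\in\Z$ define
\[
y^k_t=\nabla_gF_k(u_t,v^k_t),\qquad
\delta^k_t=(\delta^k_{g,t},\delta^k_{l,t})=\nabla F_k((P^ku)_t,v^k_t)-\nabla F_k(u_t,v^k_t).
\]
For $0\le t<T$,
\[
m_t-\Gamma_t=\Big(\sum_kp_k(P^ky^k-y^k)_t,\,0\Big)+\Big(\sum_kp_k(P^k\delta^k_g)_t,\,(\delta^k_{l,t})_k\Big).
\]
Smoothness gives $\sum_kp_k\|Dy^k\|_2^2\le L^2Q$. By~\eqref{eq:up}, the squared norms of the first term sum to at most $(40Ld_*)^2Q$. By Jensen's inequality, \eqref{eq:P7} and~\eqref{eq:down}, those of the second term sum to at most
\[
49\sum_kp_k\|\delta^k\|_2^2\le49L^2\sum_kp_k\|u-P^ku\|_2^2\le(280Ld_*)^2Q .
\]
Thus, on every sample path,
\begin{equation}\label{eq:err}
\sum_{t=0}^{T-1}\|m_t-\Gamma_t\|_p^2\le(320Ld_*)^2Q\le2q\sum_{t=0}^{T-1}\big(\|m_t\|_p^2+\|\nu_t\|_p^2\big),
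\qquad q=(320\eta Ld_*)^2\le\tfrac14 .
\end{equation}

\emph{Step 3: descent.} We use a virtual iterate, as in~\cite{mania}. Let $\tilde w_t=w_t+\eta n_t$. Then $\tilde w_0=w_0$ and $\tilde w_{t+1}=\tilde w_t-\eta(m_t+\mu_t)$. The samples drawn before tick $t$ determine $\tilde w_t$ and $m_t$, and $\mu_t$ has mean zero given these samples. Therefore
\[
\E F(\tilde w_{t+1})\le\E\Big[F(\tilde w_t)-\eta\langle\grad F(\tilde w_t),m_t\rangle_p+\frac{L\eta^2}2\big(\|m_t\|_p^2+V\big)\Big].
\]
Since $\|\grad F(\tilde w_t)-\Gamma_t\|_p\le L\eta\|n_t\|_p$ and $ab\le a^2/8+2b^2$,
\[
-\langle\grad F(\tilde w_t),m_t\rangle_p\le\tfrac12\|m_t-\Gamma_t\|_p^2-\tfrac12\|\Gamma_t\|_p^2-\tfrac38\|m_t\|_p^2+2L^2\eta^2\|n_t\|_p^2 .
\]
Summing over $t$ and using Step 1 and~\eqref{eq:err}, we get
\[
\frac12\sum_{t=0}^{T-1}\E\,\cS(w_t)\le\frac\Delta\eta-\Big(\frac38-q-\frac{\eta L}2\Big)\sum_{t=0}^{T-1}\E\|m_t\|_p^2
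+TV\Big(\frac{\eta L}2+49q+1280\eta^2L^2\Big).
\]
As $d_*\ge1$, the factor $\frac38-q-\frac{\eta L}2$ is positive, and the theorem follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:time}(a) and Remark~\ref{rem:shared}}
If $d_k\ge s>1$, then $d_k\ge2$ and $\tau_k/\theta>d_k-1\ge s/2$. Hence $d_*\le\max\{1,2\tau_*/\theta\}\le2$. Moreover, $p_kd_k\le\sqrt{p_k}\,d_k\le d_*$ and $B_k\ge\theta/(2h_k)$, so $V\le6\sigma^2\bar h/\theta$. Choose
\[
\eta=\min\Big\{\frac1{1280L},\sqrt{\frac{\Delta}{LTV}}\Big\}.
\]
Theorem~\ref{thm:conv} gives $\E\,\cS(w_{\hat t})\le C(L\Delta/T+\sqrt{L\Delta V/T})$. This is at most $\eps^2$ for $T=\lceil CL\Delta\eps^{-2}(1+V\eps^{-2})\rceil$, and~\eqref{eq:run} proves part (a).

Without local sub-models, $\|Dy^k\|_2\le L\sqrt Q$ for each $k$ separately. Lemma~\ref{lem:pred} for a single client gives $\|y^k-P^ky^k\|_2\le40Ld_k\sqrt Q$ and $\|P^k\delta^k\|_2\le280Ld_k\sqrt Q$. By the triangle inequality, \eqref{eq:err} and hence Theorem~\ref{thm:conv} hold with $\sum_kp_kd_k$ in place of $d_*$. This sum is at most $1+\bar\tau/\theta\le2$, which proves the remark.\hfill$\square$

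\section{Proof of Theorem~\ref{thm:time}(b)}
We use chain functions with hidden directions~\cite{carmon}, an oracle that reveals the next direction only with small probability~\cite{arjevani}, and the division of a chain into odd and even terms~\cite{shamir}. The new ingredient is the coupling~\eqref{eq:H}. It lets a group of clients of weight $p$ hold half of a chain of curvature $L\sqrt p$ in their local sub-models. In the global sub-model they could contribute curvature only $Lp$.

Let $w_0=0$, and fix a protocol as in the theorem. We may assume $\cT>0$, since a deadline can be extended. The guarantee holds on each instance, so it also holds on average over a random instance. We bound $\cT$ from below by a constant multiple of each of the four terms of $\cT_\eps$.

\subsection{Building Blocks}
Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $\phi(s)=4+2\arctan s$. Then $0<\phi<8$, $\phi'>0$, and $\phi'\ge1$ on $[-1,1]$. For $R>0$ define
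\[
\chi_R(x)=1-\psi\Big(\frac{\|x\|}{4R}\Big),\quad
\varrho(s)=\int_0^s\big(1-\psi(r/4)\big)\mathrm dr,\quad
\omega_R(x)=R^2\int_0^{\|x\|/R}\varrho(s)\,\mathrm ds,\quad \Pi_R=\nabla\omega_R .
\]
The cutoff $\chi_R$ equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$. We have $\Pi_R(x)=x$ for $\|x\|\le R$, and $R\le\|\Pi_R(x)\|\le2R$ otherwise. In every dimension, with operator norms,
\[
0\preceq\nabla^2\omega_R\preceq I,\qquad\|\nabla^3\omega_R\|\le C/R,\qquad\|\nabla^i\chi_R\|\le C/R^i\quad(i=1,2).
\]
Since $\omega_R$ is nonnegative and $1$-smooth, $\omega_R\ge\frac12\|\Pi_R\|^2$.

Divide the coordinates of $\mathbb R^{Mn}$ into $M$ groups of size $n$. Independently for each $j$, let $e_j$ be a uniformly random standard basis vector of group $j$. Write $x_j=\langle x,e_j\rangle$, put $x_0=1$, and let $\partial_j$ be the derivative along $e_j$. For $J\subseteq[M]=\{1,\dots,M\}$, define
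\[
\ell_j(x)=-\chi_R(x)\psi(x_{j-1})\phi(x_j),\qquad f_J=\sum_{j\in J}\ell_j .
\]
Without the cutoff, $f_J$ has bounded nonpositive derivatives $\partial_j$ and a tridiagonal Hessian with bounded entries. The product rule thus gives a universal $C_1\ge1$ such that, for every $R\ge\sqrt M$,
\begin{gather}
-8|J|\le f_J\le0,\quad\|\nabla f_J\|\le C_1\sqrt M,\quad\|\nabla^2f_J\|\le C_1,\quad\|\nabla\ell_j\|\le C_1,\label{eq:f1}\\
-C_1\le\partial_jf_J(x)\le0\quad\text{if }\|x\|\le R,\label{eq:f2}\\
\partial_jf_J(x)\le-1\quad\text{if }\|x\|\le R,\ j\in J,\ x_{j-1}\ge\tfrac12,\ |x_j|\le1.\label{eq:f3}
\end{gather}
From now on, $R=12C_1\sqrt M$ and $\lambda=8(C_1+1)$.

Say that $x$ \emph{hits} $j\in[M]$ if $\|x\|<2R$ and $x_j>\frac14$. If $x$ does not hit $j$, then $\nabla\ell_{j+1}(x)=0$. A vector of norm below $2R$ has at most $64R^2$ coordinates above $\frac14$. So
\begin{equation}\label{eq:hit}
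\Pr(x\text{ hits }j)\le64R^2/n\qquad\text{whenever $x$ is independent of $e_j$}.
\end{equation}

We use two functions. The first is $f=f_{[M]}+\omega_R$. For the second, let $U$ be a set of clients of total weight $p$, and put $q_k=p_k/p$ and $R'=R/\sqrt p$. Let $\fo$ and $\fe$ be the sums of the $\ell_j$ over odd and even $j$. Define
\begin{equation}\label{eq:H}
\begin{aligned}
W(x,z)&=\fe(z)+\lambda\omega_R(z)-\lambda\langle\Pi_{R'}(x),\Pi_R(z)\rangle,\\
H\big(x,(z^k)_{k\in U}\big)&=\fo(x)+(1+\lambda)\omega_{R'}(x)+\sum_{k\in U}q_kW(x,z^k).
\end{aligned}
\end{equation}
Both $f$ and $H$ are nonpositive at the origin. Both are at least $-8M$ everywhere, by~\eqref{eq:f1} and $\omega\ge\frac12\|\Pi\|^2$. Put $r_0=\nabla_xH$ and $r_k=\nabla_zW(x,z^k)$.

\begin{lemma}\label{lem:chain}
(i) If $z$ does not hit $M$, then $\|\nabla f(z)\|^2>1/400$.
(ii) If $x$ does not hit $M$, then $\|r_0\|^2+\sum_{k\in U}q_k\|r_k\|^2>1/400$ for all $(z^k)$.
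\end{lemma}
\begin{proof}
Suppose that $\|x\|\le R$ and $x$ does not hit $M$. Then there is a least $j\ge1$ with $x_j<\frac58$, and $x_{j-1}\ge\frac58$. By~\eqref{eq:f2} and~\eqref{eq:f3},
\begin{equation}\label{eq:front}
\partial_jf_J(x)+x_j\le-\tfrac38\qquad\text{if $j\in J$ or $x_j<-\tfrac12$}.
\end{equation}

(i) If $\|\nabla f(z)\|\le\frac1{20}$, then $\|\Pi_R(z)\|\le C_1\sqrt M+\frac1{20}<R$, so $\|z\|<R$. Now~\eqref{eq:front} gives $\partial_jf(z)\le-\frac38$, a contradiction.

(ii) Suppose that the sum is at most $1/400$. Then $\|r_0\|\le\frac1{20}$ and $\sum_kq_k\|r_k\|\le\frac1{20}$. Differentiation gives
\begin{align*}
r_0&=\nabla\fo(x)+(1+\lambda)\Pi_{R'}(x)-\lambda\nabla^2\omega_{R'}(x)\sum_kq_k\Pi_R(z^k),\\
r_k&=\nabla\fe(z^k)+\lambda\Pi_R(z^k)-\lambda\nabla^2\omega_R(z^k)\Pi_{R'}(x).
\end{align*}
Consequently,
\begin{align}
(1+\lambda)\|\Pi_{R'}(x)\|&\le\lambda\sum_kq_k\|\Pi_R(z^k)\|+C_1\sqrt M+\|r_0\|,\notag\\
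\lambda\|\Pi_R(z^k)\|&\le\lambda\|\Pi_{R'}(x)\|+C_1\sqrt M+\|r_k\|.\label{eq:zk}
\end{align}
Together these give $\|\Pi_{R'}(x)\|\le2C_1\sqrt M+\frac1{10}\le R/4$. So $\|x\|\le R/4$, and
\[
r_0=\nabla\fo(x)+x+\sum_kq_kg_k,\qquad g_k=\lambda\big(x-\Pi_R(z^k)\big).
\]
If $\|z^k\|>R$, then~\eqref{eq:zk} gives $\|r_k\|\ge\lambda R/2>1$, and so $\|g_k\|\le\frac94\lambda R\le5\|r_k\|$. If $\|z^k\|\le R$, then $g_k=\nabla\fe(z^k)-r_k$. By~\eqref{eq:f2}, in both cases
\begin{equation}\label{eq:gk}
\langle g_k,e_i\rangle\le5\|r_k\|\qquad\text{for all }i\in[M].
\end{equation}
Let $j$ be the index in~\eqref{eq:front}. We claim that
\begin{equation}\label{eq:claim}
\langle r_0,e_j\rangle\le-\tfrac38+6\sum_kq_k\|r_k\| .
\end{equation}
If $j$ is odd or $x_j<-\frac12$, this follows from~\eqref{eq:front} and~\eqref{eq:gk}. Otherwise $j$ is even and $-\frac12\le x_j<\frac58$. Consider $k$ with $\|r_k\|\le1$. Then $\|z^k\|\le R$, and $|x_i-z^k_i|\le(C_1+1)/\lambda=\frac18$ for all $i$. So $z^k_{j-1}\ge\frac12$ and $|z_j^k|\le1$, and~\eqref{eq:f3} gives $\langle g_k,e_j\rangle\le-1+\|r_k\|$. For $k$ with $\|r_k\|>1$, \eqref{eq:gk} gives $\langle g_k,e_j\rangle\le-1+6\|r_k\|$. Since $\partial_j\fo(x)+x_j\le\frac58$, the claim follows.

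By~\eqref{eq:claim}, $\langle r_0,e_j\rangle\le-\frac38+\frac6{20}<-\frac1{20}$. This contradicts $\|r_0\|\le\frac1{20}$.
\end{proof}

\subsection{The Term $\tau_{\max}$}
Let $\tau_j=\tau_{\max}$, let $g=\sqrt{2L\Delta}$, and let $\varsigma$ be a random sign. For $u\in\mathbb R$ take
\[
F_k(u)=L\omega_{g/L}(u)-\mathbf 1\{k=j\}\,\varsigma gu/p_j,
\]
with exact gradients. These losses are $L$-smooth, and $|F_k'|^2\le18L\Delta/p_{\min}^2$. Their weighted sum is convex, with minimum $-\Delta$ at $u=\varsigma g/L$. If $\cT<\tau_{\max}$, the server's output is independent of $\varsigma$. Then $\E\,\cS\ge g^2=2L\Delta>\eps^2$. Hence $\cT\ge\tau_{\max}$.

\subsection{The Term $\tau_*L\Delta/\eps^2$}
Assume $\tau_*>0$, and let $s$ attain the supremum that defines it. If $\{k:\tau_k\ge s\}$ has weight at most $\frac34$, call this set $U$. Otherwise let $U$ be a subset of it with weight in $[\frac14,\frac34]$, which exists because every $p_k\le\frac12$. In both cases, the weight $p$ of $U$ satisfies $p\le\frac34$ and $s\sqrt p\ge\tau_*/2$.

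\emph{The instance.} Put $M=\lfloor\cT/s\rfloor+2$ and $\kappa=\Delta/(8M)$. For a scale $a>0$, write $x=u/a$ and $z^k=\sqrt p\,v^k/a$. Take exact gradients of
\[
F_k=\kappa(1+\lambda)\omega_{R'}(x)+
\begin{cases}\kappa W(x,z^k)/p,&k\in U,\\ \kappa\fo(x)/(1-p),&k\notin U.\end{cases}
\]
Then $F=\kappa H$, so the initial gap is at most $\Delta$. The Hessian blocks of $W$ satisfy
\[
\|\nabla^2_{xx}W\|\le CR/R'=C\sqrt p,\qquad\|\nabla^2_{xz}W\|\le C,\qquad\|\nabla^2_{zz}W\|\le CR'/R=C/\sqrt p .
\]
In the Hessian of $F_k$ they are multiplied by $\kappa/(pa^2)$, and by $1$, $\sqrt p$ and $p$ respectively. The remaining terms contribute at most $C\kappa/a^2$. So every $F_k$ is $C_2\kappa/(a^2\sqrt p)$-smooth for a universal $C_2$. Choose $a$ to make this constant equal to $L$. With $\gamma=\kappa/a$, we get
\begin{equation}\label{eq:scale}
\gamma^2=\frac{L\Delta\sqrt p}{8C_2M},\qquad\cS=\gamma^2\Big(\|r_0\|^2+\sum_{k\in U}q_k\|r_k\|^2\Big).
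\end{equation}
Also $\|\nabla_xW\|\le CR$ and $\|\nabla_zW\|\le CR'$. Hence $\|\nabla F_k\|^2\le C\gamma^2R^2/p^2\le CL\Delta/p_{\min}^2$, and Assumptions~\ref{a1}--\ref{a3} hold.

\emph{The last direction stays hidden.} Divide the parties into two sides: the clients in $U$, and everyone else including the server. A message between the sides takes time at least $s$. Consecutive terms $\ell_j$ and $\ell_{j+1}$ are held on opposite sides, and $e_j$ occurs only in these two terms.

Fix the seed. Define a shadow run in which a gradient delivered at time $t$ omits every $\ell_j$ with $t<(j-1)s$. In this run, nothing depends on $e_j$ before time $(j-1)s$. Until time $js$, only the side that holds $\ell_j$ can depend on it. So a query issued before time $js$ by a holder of $\ell_{j+1}$ is independent of $e_j$. Since $\cT<(M-1)s$, the output is independent of $e_M$.

At most $\sum_k\cT/h_k$ queries are answered. Choose $n$ large. By~\eqref{eq:hit} and a union bound, with probability at least $\frac12$ both of the following hold in the shadow run:
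\begin{itemize}
\item for every $j$, no answered query issued before time $js$ by a holder of $\ell_{j+1}$ evaluates that term at a point that hits $j$;
\item the output $\hat u/a$ does not hit $M$.
\end{itemize}
On this event, every omitted term has zero gradient. By induction over the answers, the real run then equals the shadow run. Lemma~\ref{lem:chain}(ii) and~\eqref{eq:scale} give
\[
\eps^2\ge\frac{\gamma^2}{800}\ge\frac{cL\Delta\,s\sqrt p}{\cT+2s}.
\]
We have already shown that $\cT\ge\tau_{\max}\ge s$. Hence $\cT\ge c\tau_*L\Delta/\eps^2$.

\subsection{The Two Computation Terms}
Choose gaps $\Delta_k\ge0$ with $\sum_kp_k\Delta_k=\Delta$. We give the clients independent random losses that depend only on their local sub-models, with $F_k=0$ if $\Delta_k=0$. Fix $k$ with $\Delta_k>0$. This client completes at most $m=\cT/h_k$ queries. Reading $1/0$ as $\infty$, put
\[
M=\Big\lceil\min\big\{4m,\sqrt{C_1L\Delta_km}/\sigma\big\}\Big\rceil,\qquad\rho=\min\{1,M/(4m)\}.
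\]
Let $F_k=\kappa f(v^k/a)$, where $\kappa=\Delta_k/(8M)$ and $\kappa/a^2=L/(C_1+1)$. This loss is $L$-smooth and has initial gap at most $\Delta_k$. Its gradient scale $\gamma=\kappa/a$ satisfies $\gamma^2=L\Delta_k/(8(C_1+1)M)$.

For $z=v^k/a$, let $j(z)$ be one plus the largest index that $z$ hits, or $1$ if it hits none. Put $\ell_{M+1}=0$. The oracle draws a coin $\xi\sim\mathrm{Bernoulli}(\rho)$ and returns
\begin{equation}\label{eq:oracle}
\gamma\Big[\Pi_R(z)+\sum_{i<j(z)}\nabla\ell_i(z)+\frac\xi\rho\nabla\ell_{j(z)}(z)\Big].
\end{equation}
It is unbiased, because $\nabla\ell_i(z)=0$ for $i>j(z)$. If $\rho=1$, it is exact. Otherwise $M<4m$, so $M^2\ge C_1L\Delta_km/\sigma^2$, and the variance is at most $\gamma^2C_1^2/\rho\le C_1L\Delta_km/M^2\le\sigma^2$. Also $\|\nabla F_k\|^2\le C\gamma^2M\le CL\Delta/p_{\min}$. So Assumptions~\ref{a1}--\ref{a3} hold.

Condition on the seed, on all coins, and on the losses of the other clients. Define a shadow run as follows: after $b$ successful coins of client $k$, formula~\eqref{eq:oracle} computes $j(z)$ from the indices $i\le b$ only. The answer then depends only on the query and on the $e_i$ with $i\le b+\xi$. By induction, a query made after $b$ successes is independent of each $e_i$ with $i>b$. The two runs agree unless such a query hits such an index. By~\eqref{eq:hit}, this has probability at most $64mMR^2/n$.

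By Markov's inequality, with probability at least $\frac34$ fewer than $M$ of the first $\lfloor m\rfloor$ coins succeed. For such coins, the shadow output is independent of $e_M$. For large $n$, the real output $\hat v^k/a$ therefore fails to hit $M$ with probability at least $\frac12$. Lemma~\ref{lem:chain}(i) gives
\begin{equation}\label{eq:single}
\E\|\nabla_lF_k\|^2\ge\frac{\gamma^2}{800}\ge
c\min\Big\{L\Delta_k,\ \max\Big\{\frac{L\Delta_kh_k}{\cT},\ \sigma\sqrt{\frac{L\Delta_kh_k}{\cT}}\Big\}\Big\}.
\end{equation}

We apply~\eqref{eq:single} to two choices of the gaps. First take $\Delta_k=\Delta/p_k$ for one client with $h_k=h_{\max}$, and zero for the others. Then take $\Delta_k=\Delta h_k/\bar h$ for all $k$. Summing with the weights $p_k$ gives, respectively,
\[
\eps^2\ge c\min\Big\{L\Delta,\frac{L\Delta h_{\max}}{\cT}\Big\},\qquad
\eps^2\ge c\min\Big\{L\Delta,\ \sigma\sqrt{\frac{L\Delta\bar h}{\cT}}\Big\}.
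\]
For small enough $c_0$, the hypothesis $\eps^2\le c_0L\Delta$ rules out the first entry of each minimum. Hence $\cT\ge ch_{\max}L\Delta/\eps^2$ and $\cT\ge c\bar h\sigma^2L\Delta/\eps^4$. The largest of the four terms of $\cT_\eps$ is at least $\cT_\eps/4$, which completes the proof.\hfill$\square$

\end{document}
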